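# The Cost of Unknown Eigenvectors in Sequential Inverse Problems with Gaussian Operators and Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in $\mathbb R^p$ is observed through a stream of forward operators, each of which is seen once and then discarded. We study operators with at most $p/2$ rows, drawn independently from a centered Gaussian distribution whose covariance is unknown and has condition number at most $\kappa$. Fix $\kappa$ and $t$ and let $p\to\infty$. We show that after $tp$ scalar measurements, every estimator that carries $o(p^2)$ bits between observations has worst-case quadratic risk over the unit ball at least
$$\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{32t+8\log\kappa+10}-o(1).$$
This holds even with no noise and unlimited computation. For large fixed $\kappa$ and noiseless data, such estimators therefore need $\Theta(p\sqrt\kappa)$ measurements to reach constant accuracy, the order attained by accelerated stochastic gradient descent. By comparison, $O(p\log\kappa)$ measurements suffice when the eigenvectors of the covariance are known, and $O(p)$ suffice with unlimited memory. The result proves a fixed-$\kappa$, minimax form of a conjecture of Sharan, Sidford and Valiant.

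## 1. Introduction

Automated instruments often record one object many times under changing conditions. Each record is a separate inverse problem, and none may determine the object alone. Methods for combining such records go back at least to Piana and Bertero (1996). When the stream is too large to store, the reconstruction must be revised as the records arrive.

Homrighausen and Genovese (2012) made this a requirement: an estimator should be updatable from a small summary of the past. They met it by assuming that all forward operators are diagonal in one basis, so that a summary of $O(p)$ numbers is sufficient for a signal with $p$ pixels. For convolutions the basis is known in advance. In general, as they point out, it must be computed, at a cost that can be prohibitive. Accumulating the normal equations avoids the basis but takes about $p^2/2$ numbers. This leaves open whether a small summary can use the data efficiently when no diagonalizing basis is available.

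We consider the recovery of $\theta\in\mathbb R^p$ from
$$\mathbf Y_i=K_i\theta+\varepsilon\mathbf W_i,\qquad i=1,\dots,n. \tag{1}$$
The $\mathbf W_i$ are independent standard Gaussian vectors. The rows of the $K_i$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is unknown and has condition number at most $\kappa$. Each $K_i$ is revealed exactly, together with $\mathbf Y_i$.

Memory lower bounds for regression have been developed by Steinhardt and Duchi (2015), Raz (2016) and Dagan, Kur and Shamir (2019), among others. For $\Sigma=I$, Sharan, Sidford and Valiant (2019) showed that subquadratic memory forces $\Omega(p\log\log(1/\eta))$ measurements for accuracy $\eta$. OpenAI (2026a,b) raised this to $\Omega(p\log(1/\eta))$ for noiseless data. These bounds measure the cost of precision and give only $\Omega(p)$ at constant accuracy.

Sharan, Sidford and Valiant conjectured that conditioning costs much more: with an unknown Gaussian covariance, constant accuracy should require either quadratic memory or $p\cdot\mathrm{poly}(\kappa)$ measurements. Accelerated stochastic gradient descent uses about $p\sqrt\kappa$ (Jain et al., 2018). A recent preprint (arXiv:2612.08755) studies preconditioned momentum under spectral and source conditions and gives a memory-dependent lower bound in particular regimes.

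Lower bounds involving $\sqrt\kappa$ are classical when the algorithm is restricted to gradient queries or prescribed linear operations (Nemirovski and Yudin, 1983; Arjevani and Shamir, 2015; Braverman et al., 2020). They do not apply to (1), where the estimator sees every entry of $K_i$ and may retain any function of it.

The goal of this paper is to show that, for fixed $\kappa$ and $p\to\infty$, the factor $\sqrt\kappa$ is necessary for every estimator with $o(p^2)$ bits of memory. The difficulty is that the observations are independent only given $\Sigma$, while the problem is easy given $\Sigma$. A proof must use ignorance of $\Sigma$ and shortage of memory together.

**Example (Imaging through a changing medium).** Suppose a fixed instrument $A$ is followed by a medium that mixes its output at random, and then by a detector with $p/2$ pixels. Model this by $K_i=Z_iA$ with $Z_i$ standard Gaussian, so that $\Sigma=A^\top A$. Two noiseless frames determine the signal. An estimator with subquadratic memory needs, in the worst case, a number of frames proportional to the ratio of the extreme singular values of $A$.

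Section 2 states the results and reduces the lower bound to three constraints on an estimator. Section 3 gives the matching estimator and two comparisons. Appendix A collects standard facts, and Appendix B contains the proofs.

*Notation.* We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\overline{\mathrm{tr}}=p^{-1}\mathrm{tr}$. The orthogonal projection onto a subspace $U$ is $\mathrm{Pr}_U$. Logarithms are natural.

## 2. Methodology and main results

We work under the following assumptions on (1).

- **(A1)** The noise level is $\varepsilon\ge0$, and $\theta\in\Theta:=\{\theta:\|\theta\|\le1\}$.
- **(A2)** Each $K_i$ has $m\le p/2$ rows. All rows are independent $N(0,\Sigma)$ vectors, independent of the noise.
- **(A3)** The covariance is an unknown element of $\mathcal S_\kappa:=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq I\}$, where $\kappa>1$.
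- **(A4)** The number of observations is $n=\lfloor tp/m\rfloor$. The quantities $t>0$, $\kappa$ and $\varepsilon$ are fixed as $p\to\infty$, while $m$ may depend on $p$.

The case $m=1$ is ordinary streaming regression. Some bound on $m$ is needed, since one noiseless observation with $p$ rows determines $\theta$.

An *$M$-bit estimator* has states $S_i\in\{0,1\}^M$, with $S_0$ fixed, and takes the form
$$S_i=f_i(S_{i-1},K_i,\mathbf Y_i),\qquad \hat\theta=g(S_n).$$
The maps are arbitrary measurable functions. They may depend on $p,m,t,\kappa,\varepsilon$ and on an independent random seed. Neither computation nor working space within an update is limited. The minimax risk is
$$\mathcal R_p(M):=\inf_{M\text{-bit }\hat\theta}\ \sup_{\Sigma\in\mathcal S_\kappa,\ \theta\in\Theta}\mathbb E\|\hat\theta-\theta\|^2 .$$
The estimator $\hat\theta=0$ shows that $\mathcal R_p(M)\le1$.

### 2.1 Overview and main results

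**Theorem 1.** *Under (A1)–(A4), if $M=o(p^2)$, then*
$$\liminf_{p\to\infty}\mathcal R_p(M)\ \ge\ q^{\,32t+8\log\kappa+10},\qquad q:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

When $\kappa$ is large and $t$ is small compared with $\sqrt\kappa$, the bound is close to one. No such estimator is then appreciably better than ignoring the data. The dependence on $t/\sqrt\kappa$ is correct.

**Theorem 2.** *Under (A1)–(A4), there is a choice $M=O(p\log p)$ for which*
$$\limsup_{p\to\infty}\mathcal R_p(M)\le 6e^{-t/(2\sqrt\kappa)}+\varepsilon^2\sqrt\kappa .$$

Theorem 2 is a version of known results on accelerated stochastic gradient descent (Jain et al., 2018; Vaswani, Bach and Schmidt, 2019). We include a short proof in our normalization.

Call an estimator *accurate* if $\mathbb P(\|\hat\theta-\theta\|\le1/4)\ge2/3$ for all $\Sigma\in\mathcal S_\kappa$ and $\theta\in\Theta$.

**Corollary 3.** *Suppose (A1)–(A3) hold with $\varepsilon=0$. There are absolute constants $c,\kappa_0>0$ such that, for each $\kappa\ge\kappa_0$, some $\gamma_\kappa>0$ and all sufficiently large $p$:*

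1. *every accurate estimator uses more than $\gamma_\kappa p^2$ bits or more than $c\,p\sqrt\kappa$ scalar measurements;*
2. *some accurate estimator uses $O(p\log p)$ bits and at most $12\,p\sqrt\kappa$ scalar measurements.*

To prove Theorem 1, we expand the signal along the Krylov directions of a random $\Sigma$. Its energy is spread over about $\sqrt\kappa$ of them. We show that a small-memory estimator is almost uncorrelated with all but the first $O(t+\log\kappa)$.

### 2.2 Random eigenvectors

Fix $\rho>1$ and an integer $T\ge1$. Put $r=\lceil\rho p\rceil$ and $h=\lfloor p/2\rfloor$. Draw the following independently:

- standard Gaussian $h\times p$ matrices $G_1,\dots,G_T$, which we call *blocks*;
- a vector $\zeta\sim N(0,I_p)$;
- a $p\times p$ matrix $B$ with density proportional to $|\det B|^{r-p}\exp(-\|B\|_F^2/2)$.

The signal is $\beta=B^{-1}\zeta$, and the $i$th observation is the noiseless pair
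$$(G_iB,\ G_iB\beta)=(G_iB,\ G_i\zeta). \tag{2}$$
The covariance $B^\top B$ is Wishart with $r$ degrees of freedom, as is $BB^\top$. Given $B$, the signal has a prior of the form introduced by Zellner (1986). Write
$$V=BB^\top/p,\qquad H_i=G_i^\top G_i/p .$$

For $a>0$, define polynomials by $Q^{(a)}_{-1}=0$, $Q^{(a)}_0=1$ and
$$Q^{(a)}_{k+1}(x)=(x-1-a)Q^{(a)}_k(x)-aQ^{(a)}_{k-1}(x),\qquad P^{(a)}_k=Q^{(a)}_k+Q^{(a)}_{k-1}. \tag{3}$$
We abbreviate $Q_k=Q_k^{(\rho)}$ and $P_k=P_k^{(1/2)}$.

### 2.3 Words, order, and three constraints

Let $w$ be a word of length $|w|$ in the letters $1,\dots,T$. Write it in maximal runs as $w=i_1^{d_1}\cdots i_s^{d_s}$, and set
$$X_w=P_{d_1}(H_{i_1})\cdots P_{d_s}(H_{i_s}),\qquad X_\emptyset=I .$$
Let $\mathcal O$ be the set of words whose letters are nonincreasing from left to right, including the empty word. For $w\in\mathcal O$, the vector $X_w\zeta$ is obtained by applying the blocks in their order of arrival.

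Let $\hat\beta$ be a function of the observations (2) with $\|\hat\beta\|\le L$ for a constant $L$. For each $k$ and $w$, the numbers
$$p^{-1}\,\mathbb E\langle B\hat\beta,\ Q_k(V)X_w\zeta\rangle$$
are bounded in $p$. Pass to a subsequence along which they all converge, and call the limits $a(k,w)$. Define
$$b_k=(-1)^ka(k,\emptyset),\qquad c_w=a(0,w).$$
The number $b_k$ is the fraction of the $k$th Krylov component of $\beta$ that the estimator recovers. The numbers $c_w$ describe how it combines the observations.

**Lemma 4.** *Along this subsequence,*
$$\liminf\mathbb E\|\hat\beta-\beta\|^2\ge\sum_{k\ge0}\rho^{-k-1}(1-b_k)^2,\qquad \sum_w2^{|w|}c_w^2\le(1+\sqrt\rho)^2L^2 .$$

The first constraint holds whatever the memory. It expresses the fact that the estimator sees $G_iB$ but not its two factors.

**Proposition 5.** *For every $k\ge0$, $\ b_k=\sum_{|w|\le k}(-1)^{|w|}c_w$.*

The other two constraints come from the memory limit. They would hold even if $B$ were known.

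**Proposition 6.** *If $\hat\beta$ is an $o(p^2)$-bit estimator, then $c_w=0$ for every $w\notin\mathcal O$.*

**Proposition 7.** *If $\hat\beta$ is an $o(p^2)$-bit estimator, then $\sum_{w\in\mathcal O}(-1)^{|w|}c_w=0$, and the series converges absolutely.*

Together, the three propositions give
$$b_k=-\sum_{w\in\mathcal O,\ |w|>k}(-1)^{|w|}c_w .$$
Ordered words are scarce: $\sum_{w\in\mathcal O}x^{|w|}=(1-x)^{-T}$ for $0\le x<1$. Taking $x=3/4$, Lemma 4 and the Cauchy–Schwarz inequality yield
$$b_k^2\le(1+\sqrt\rho)^2L^2\sum_{w\in\mathcal O,\ |w|>k}2^{-|w|}\le(1+\sqrt\rho)^2L^2\,4^T(2/3)^{k+1}. \tag{4}$$
Each block therefore reaches only a bounded number of new Krylov directions.

## 3. Computational concerns and alternate methods

### 3.1 Computations

Divide the scalar measurements $(a_j,y_j)$ into consecutive batches of size $p+1$. For the current batch, let
$$\hat g(z)=\frac1{p+1}\sum_ja_j(a_j^\top z-y_j),$$
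which can be accumulated one row at a time. Put $\tau=1/(2\sqrt\kappa)$ and start from $x=v=0$. For each batch, update
$$z=\frac{x+\tau v}{1+\tau},\qquad x^+=z-\tfrac12\hat g(z),\qquad v^+=(1-\tau)v+\tau z-\tfrac{\sqrt\kappa}2\hat g(z). \tag{5}$$
The estimator in Theorem 2 is the projection of the last $x$ onto $\Theta$. It stores three vectors and uses $O(p)$ operations per row. It requires the bound $\kappa$, which Theorem 1 also grants to every estimator.

### 3.2 Knowing the eigenvectors is enough

Suppose the eigenvectors $\Psi$ of $\Sigma$ are available at no cost in memory, as the Fourier basis is for convolutions. The eigenvalues can be estimated from the first batch, giving a matrix $\hat\Sigma$ that is diagonal in $\Psi$. Starting from $x=0$, the remaining batches are used for the steps
$$x^+=x-\tfrac12\hat\Sigma^{-1}\hat g(x). \tag{6}$$

**Proposition 8.** *Suppose (A1)–(A4) hold with $t\ge3$.*

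1. *If $\Psi$ is known, then (6), followed by projection onto $\Theta$, can be run with $O(p\log p)$ bits. Its worst-case risk is at most $\kappa(2^{3-t}+\varepsilon^2)+o(1)$.*
2. *With unlimited memory and unknown $\Psi$, least squares has worst-case risk at most $\kappa\varepsilon^2+o(1)$.*

For small noise, the polynomial cost in $\kappa$ thus disappears if either the basis is known or the memory limit is removed.

## 4. Discussion

A known diagonalizing basis is usually viewed as a computational convenience. For updatable estimators in the model studied here, it is also a statistical resource. Without it, the number of measurements per pixel must be of the same order as the number of iterations that an accelerated Landweber method would need with exact access to $\Sigma$. No encoding of the past in $o(p^2)$ bits avoids this.

The result has three limitations. First, $\kappa$ is fixed as $p$ grows, and the memory constant $\gamma_\kappa$ depends on it. We do not settle the conjecture of Sharan, Sidford and Valiant when $\kappa$ grows like a power of $p$, or with a memory constant independent of $\kappa$. Second, the bound is minimax. In the ensemble of Section 2.2, the signal has a uniformly distributed direction but is correlated with $\Sigma$. Third, the constants in the exponents of Theorems 1 and 2 do not match.

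## Appendix A

This appendix lists the standard facts used in the proofs.

**Polynomials.** Let $\mu_a$ be the Marchenko–Pastur law, the limiting spectral distribution of $ZZ^\top/p$ for a standard Gaussian $p\times\lfloor ap\rfloor$ matrix $Z$. The $P_k^{(a)}$ are its monic orthogonal polynomials, with squared norms $a^k$ (see, for example, Kusalik, Mingo and Speicher, 2007). Define
$$\partial_af(x)=\int\frac{f(x)-f(y)}{x-y}\,d\mu_a(y).$$
Dropping the superscript $(a)$, we have
$$xQ_k=P_{k+1}+aP_k,\qquad \partial_aP_k=Q_{k-1}, \tag{7}$$
$$\int Q_k\,d\mu_a=(-1)^k,\qquad\int xQ_kQ_l\,d\mu_a=a^{k+1}\mathbf 1_{k=l}. \tag{8}$$
The first identity in (7) restates (3). For the second, note that $P_{k+1}=(x-1-a)P_k-aP_{k-1}$ and $\partial_a(xP_k)=x\,\partial_aP_k$ for $k\ge1$, and use induction. The identities (8) follow from (3), (7) and orthogonality.

**Wishart matrices.** The norms of $V$ and $H_i$ have all moments bounded in $p$. Their extreme nonzero eigenvalues converge to $(1\pm\sqrt a)^2$, with $a=\rho$ and $a=1/2$ respectively (Bai and Yin, 1993).

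The $H_i$ are asymptotically free (Mingo and Speicher, 2017). That is, consider a nonempty product of polynomials in the $H_i$, each centered under $\mu_{1/2}$, with consecutive indices distinct. Its normalized trace tends to zero in probability, and hence in every $L^s$ with $s<\infty$. In particular,
$$\overline{\mathrm{tr}}(X_w^\top X_{w'})\to2^{-|w|}\mathbf 1_{w=w'}. \tag{9}$$

**Rotations.** Let $O$ be Haar distributed on $SO(p)$, $p\ge4$. If $f$ is $\ell$-Lipschitz for $\|\cdot\|_F$, then
$$\mathbb P\{f(O)\ge\mathbb Ef(O)+s\}\le\exp(-cps^2/\ell^2),\qquad s\ge0, \tag{10}$$
for an absolute $c>0$ (Meckes, 2019, Chapter 5).

If $\Lambda$ is symmetric and traceless, $\|\Lambda\|\le1$, $\|v\|\le1$ and $A=O\Lambda O^\top$, then
$$\mathbb E[Avv^\top A]\preceq(2/p)I. \tag{11}$$
Indeed, for a unit vector $v$, the second moment of $Av$ along $v$ is $2\,\mathrm{tr}(\Lambda^2)/(p(p+2))$. The remainder is spread evenly over $v^\perp$.

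**Gram matrices.** Let $\mathsf G$ be the Gram matrix of $k\le d$ independent uniform points on the unit sphere of $\mathbb R^d$. Its density is proportional to $(\det\mathsf G)^{(d-k-1)/2}$. Its determinant is a product of independent $\mathrm{Beta}((d-j)/2,\,j/2)$ variables, $1\le j<k$ (Muirhead, 1982, Chapter 5).

**Entropy.** For probability measures $\nu,\sigma$ and a $\nu$-integrable function $g$, the Donsker–Varadhan inequality states that
$$\int g\,d\nu\le\mathrm{KL}(\nu\|\sigma)+\log\int e^g\,d\sigma. \tag{12}$$

## Appendix B

Constants denoted by $C$ do not depend on $p$.

**Proof of Lemma 4.** Put $v_k=B^\top Q_k(V)\zeta/p$. By (8),
$$\mathbb E\langle v_k,v_l\rangle\to\rho^{k+1}\mathbf 1_{k=l},\qquad\mathbb E\langle\beta-\hat\beta,v_k\rangle\to(-1)^k(1-b_k).$$
Apply Bessel's inequality to finitely many $v_k$, let $p\to\infty$, and then let their number increase. This gives the first bound. The second follows in the same way from (9), using the vectors $X_w\zeta/\sqrt p$ and the inequality $\|B\hat\beta\|^2/p\le L^2\|V\|$. ∎

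The next proof is an integration by parts of Schwinger–Dyson type. It is taken along a flow that fixes the data, so the estimator is never differentiated.

**Proof of Proposition 5.** For $A=\exp(s\,e_je_l^\top)$, consider the transformation
$$(G_1,\dots,G_T,B,\zeta)\mapsto(G_1A,\dots,G_TA,\ A^{-1}B,\ A^{-1}\zeta).$$
It leaves (2), and therefore $\hat\beta$, unchanged. The transformed variables have density proportional to
$$|\det A|^{r+1-Th}\,|\det B|^{r-p}\exp\Big\{-\tfrac12\Big(\sum_i\|G_iA^{-1}\|_F^2+\|AB\|_F^2+\|A\zeta\|^2\Big)\Big\},$$
with a normalizing constant that does not depend on $s$.

Let $\mathsf D_{jl}$ denote differentiation along this flow at $s=0$. Differentiating the density shows that, for every vector-valued polynomial $\Phi$,
$$\mathbb E\langle\hat\beta,\mathsf D_{jl}\Phi\rangle=p\,\mathbb E\big[\Gamma_{jl}\langle\hat\beta,\Phi\rangle\big],\qquad
\Gamma=\sum_i\Big(H_i-\frac hpI\Big)-V-\frac{\zeta\zeta^\top}p+\frac{r+1}pI. \tag{13}$$
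Apply this with $\Phi=B^\top Q_k(V)\,e_je_l^\top X_w\zeta$, sum over $j,l$, and divide by $p^2$.

Both sides then have the form $p^{-1}\mathbb E\langle B\hat\beta,Z\zeta\rangle$ for a matrix $Z$. Write $Z\equiv Z'$ when these expressions differ by $o(1)$. This holds whenever $\|Z-Z'\|\to0$ in $L^2$. Since $\zeta^\top X_w\zeta/p\to\mathbf 1_{w=\emptyset}$ in every $L^s$, the matrix on the right side is
$$Q_k(V)\Gamma X_w\equiv Q_k(V)\Big\{\sum_i(H_i-\tfrac12I)-(V-\rho I)\Big\}X_w-\mathbf 1_{w=\emptyset}Q_k(V). \tag{14}$$

For the left side, we use the derivatives
$$\mathsf D_{jl}B^\top=-B^\top e_le_j^\top,\qquad \mathsf D_{jl}V=-Ve_le_j^\top-e_je_l^\top V,$$
$$\mathsf D_{jl}H_i=e_le_j^\top H_i+H_ie_je_l^\top,\qquad\mathsf D_{jl}\zeta=-e_je_l^\top\zeta,$$
and the contractions
$$\sum_{j,l}e_le_j^\top Ze_je_l^\top=(\mathrm{tr}Z)I,\qquad\sum_{j,l}e_je_l^\top Ze_je_l^\top=Z^\top.$$
There are three contributions.

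*The factor $B^\top Q_k(V)$.* For a monomial,
$$\frac1p\sum_{j,l}\mathsf D_{jl}(B^\top V^d)\,e_je_l^\top=-B^\top\Big\{\sum_{u=0}^d\overline{\mathrm{tr}}(V^{d-u})V^u+\frac dpV^d\Big\}.$$
Replacing the traces by their limits and using (7), the contribution is equivalent to
$$-\partial_\rho(xQ_k)(V)\,X_w=-(Q_k+\rho Q_{k-1})(V)\,X_w.$$

*The factor $X_w$.* For a monomial $Z$ in $H_1,\dots,H_T$,
$$\frac1p\sum_{j,l}e_je_l^\top\,\mathsf D_{jl}Z=\sum_i\ \sum_{Z=Z'H_iZ''}\Big\{\overline{\mathrm{tr}}(Z')H_iZ''+\frac1pH_iZ'^\top Z''\Big\}.$$
The terms carrying $1/p$ are negligible. Suppose the derivative falls in the $u$th run of $w$, with $u\ge2$. The trace is then that of
$$P_{d_1}(H_{i_1})\cdots P_{d_{u-1}}(H_{i_{u-1}})H_{i_u}^e$$
for some $e\ge0$. It tends to zero by freeness, after splitting $x^e$ into a constant and a centered polynomial.

Only the first run remains. Write $X_w=P_d(H_{i_1})X_{w'}$, where $w'$ does not begin with $i_1$. By (7), the contribution is equivalent to $Q_k(V)C_w$, where
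$$C_w=H_{i_1}(\partial_{1/2}P_d)(H_{i_1})X_{w'}=(P_d+\tfrac12P_{d-1})(H_{i_1})X_{w'},\qquad C_\emptyset=0 .$$

*The factor $\zeta$.* This contributes $-p^{-1}Q_k(V)X_w^\top\equiv0$.

The recurrence for $P_d$, together with $P_1(x)=x-\frac12$, gives
$$\sum_i(H_i-\tfrac12I)X_w-C_w=\sum_iX_{iw}.$$
Equating the three contributions with (14) and using (3), we obtain
$$a(k+1,w)+\mathbf 1_{w=\emptyset}\,a(k,\emptyset)=\sum_{i=1}^Ta(k,iw).$$
Iterating this relation gives $a(k,\emptyset)+a(k-1,\emptyset)=\sum_{|w|=k}c_w$ for $k\ge1$. Also $a(0,\emptyset)=c_\emptyset$. The alternating sum of these identities is the claim. ∎

The next lemma adapts the pointer-chasing argument of Nisan and Wigderson (1993) to products of random matrices.

**Lemma 9.** *Let $S_i=f_i(S_{i-1},G_i)$ be states of $M=o(p^2)$ bits. Let $u=u(S_T)$ satisfy $\|u\|\le1$, and let $x$ be a fixed unit vector. If $w\notin\mathcal O$, then $\mathbb E\langle u,X_wx\rangle\to0$, uniformly over $x$, $u$ and the $f_i$.*

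**Proof.** It suffices to treat an arbitrary sequence of such choices. Write $X_w=A_s\cdots A_1$, where $A_l$ is a centered polynomial in $H_{j_l}$ and $j_l\ne j_{l+1}$. By assumption, $j_1,\dots,j_s$ is not increasing.

Set each polynomial to zero outside $[0,4]$ and subtract from the resulting matrix its normalized trace times $I$. This changes $A_l$ by $o(1)$ in every moment of the operator norm. After rescaling, we may assume that each $A_l$ is symmetric and traceless, has norm at most one, and has a conjugation-invariant law.

Let $x_0=x$. Obtain $x_l$ from $A_lx_{l-1}$ by rounding each coordinate toward zero to a multiple of $1/p$. Then $\|x_l\|\le1$, and $x_l$ takes $\exp(o(p^2))$ values. The total rounding error is at most $s/\sqrt p$, so we need only show that $\mathbb E\langle u,x_s\rangle\to0$.

A *record* is a finite list $F$ of discrete variables, taking $\exp(o(p^2))$ values in all, in which each entry is a function of the earlier entries and of one specified block. Each event $\{F=f\}$ is a product set. Hence the blocks are independent given $F$.

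A vector $z$ with $\|z\|\le1$ is *diffuse given $F$* if $\mathbb E\|\mathrm{Pr}_Uz\|^2\to0$ for every $F$-measurable subspace $U$ whose dimension is bounded by a deterministic $d=o(p)$. This property depends only on $\mathbb E[zz^\top\mid F]$, and it is preserved by our rounding.

*Claim.* Let $F$ be a record, and let $z$ be a discrete function of $F$ and $G_i$ that is diffuse given $F$. Let $A$ be one of the matrices above, depending on $G_j$ with $j\ne i$. Then $Az$ is diffuse given $(F,z)$.

To prove the claim, let $F$ take at most $e^D$ values, with $1\le D=o(p^2)$. Choose $\ell\to\infty$ with $\ell D=o(p^2)$. At most $p/\ell$ eigenvalues of $\mathbb E[zz^\top\mid F]$ exceed $\ell/p$. Remove the corresponding components of $z$ to obtain $z'$. Then
$$\mathbb E\|z-z'\|^2\to0,\qquad\mathbb E[z'z'^\top\mid F]\preceq(\ell/p)I .$$
Given subspaces $U(f,z)$ of dimension at most $d=o(p)$, define seminorms on matrices by
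$$\phi_f(Z)^2=\mathbb E\big[\|\mathrm{Pr}_{U(f,z)}Zz'\|^2\mid F=f\big]\le(\ell/p)\|Z\|_F^2 .$$
Since $z$ and $A$ are independent given $F$,
$$\mathbb E\|\mathrm{Pr}_{U(F,z)}Az'\|^2=\mathbb E\phi_F(A)^2\le\mathbb E\max_f\phi_f(A)^2 .$$

The last expectation involves only the unconditional law of $A$. We may therefore write $A=O\Lambda O^\top$, with $O$ Haar distributed and independent of $\Lambda$, and condition on $\Lambda$. By (11), $\mathbb E\phi_f(A)^2\le2d/p$. As a function of $O$, $\phi_f(A)$ is $2\sqrt{\ell/p}$-Lipschitz. Thus (10) and a union bound give
$$\mathbb E\max_f\phi_f(A)^2\le C\Big(\frac dp+\frac{\ell D}{p^2}\Big)\to0,$$
which proves the claim.

Now let $l$ be the first index with $j_l>j_{l+1}$, and put $j=j_l$. The record
$$F=(S_1,\dots,S_{j-1},x_1,\dots,x_{l-1})$$
depends only on the blocks before $j$. By (11), $x_l$ is diffuse given $F$. By the claim, $x_{l+1}$ is diffuse given $(F,x_l)$.

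Given the record $(F,x_l)$, the vector $x_{l+1}$ depends only on block $j_{l+1}<j$. The states $S_j,\dots,S_T$ depend only on blocks $j,\dots,T$. Appending these states to the record therefore leaves the conditional law of $x_{l+1}$ unchanged, and $x_{l+1}$ remains diffuse.

Repeated use of the claim now shows that $x_s$ is diffuse given a record containing $S_T$. Taking $U=\mathrm{span}(u)$ finishes the proof. ∎

**Proof of Proposition 6.** Condition on $(B,\zeta)$. The blocks keep their law, and $S_i$ becomes a function of $(S_{i-1},G_i)$. Apply Lemma 9 with $x=\zeta/\|\zeta\|$ and $u=B\hat\beta/(L\|B\|)$. The convergence is uniform and $\mathbb E\|B\|\|\zeta\|=O(p)$, so $c_w=0$. ∎

Let $\Pi_i$ be the projection onto $\ker G_i$. The next lemma says that a small-memory estimator is uncorrelated with the error of the block Kaczmarz method. Conditioning on the observed projection to obtain a random residual subsphere is the approach of OpenAI (2026b). Sampling a spherical density by a random subspace also appears in Klartag and Regev (2011).

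**Lemma 10.** *Let $S_i=f_i(S_{i-1},G_i,G_i\zeta)$ be states of $M=o(p^2)$ bits, and let $u=u(S_T)$ satisfy $\|u\|\le1$. Then $\mathbb E\langle u,\Pi_T\cdots\Pi_1\zeta\rangle=o(\sqrt p)$, uniformly over $u$ and the $f_i$.*

**Proof.** *Step 1: residual spheres.* Start from $E_0=\mathbb R^p$ and $z_0=\zeta$, and define
$$N_i=E_{i-1}\cap\ker G_i,\qquad z_i=\mathrm{Pr}_{N_i}z_{i-1},\qquad d_i=z_{i-1}-z_i,\qquad E_i=E_{i-1}\cap d_i^\perp .$$
Then $\zeta=d_1+\dots+d_i+z_i$ is an orthogonal decomposition. Almost surely, $E_i$ has dimension $p-i$ and $N_i$ has codimension $h-1$ in $E_i$. Put $R_i=(\|\zeta\|,d_1,\dots,d_i)$, which determines $E_i$ and $\|z_i\|$, and put $D_i=(G_i,G_i\zeta)$. We claim that:

- (a) given $R_i$, the vector $z_i$ is uniform on its sphere in $E_i$, and, for $i\ge1$, $N_i$ is a uniformly distributed subspace of $E_i$;
- (b) the pair $(R_{i-1},D_i)$ determines $R_i$, and given this pair, $z_i$ is uniform on its sphere in $N_i$.

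Statement (a) is clear for $i=0$. Assume it for $i-1$ and condition on $R_{i-1}$. Then $z_{i-1}$ is uniform and independent of $G_i$. Since $G_i$ is injective on the orthogonal complement of $N_i$ in $E_{i-1}$, observing $D_i$ is equivalent to observing $(G_i,d_i)$. This gives (b).

The law of $(N_i,z_{i-1})$ is invariant under orthogonal maps of $E_{i-1}$. Given $d_i$, it is invariant under those that fix $d_i$. This gives (a).

*Step 2: sampling a density.* Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^d$, where $p-T\le d\le p$. Let $N$ be a uniform subspace of codimension $h-1$, and let $\sigma_N$ be the uniform law on its unit sphere. We show that, for every probability density $f$ with respect to $\sigma$ and every positive integer $k=o(p)$,
$$\mathbb E\Big(\int f^{1/3}\,d\sigma_N\Big)^k\le e^{Ck^2}. \tag{15}$$

Draw $N$ and then $k$ independent points from $\sigma_N$. Their joint law is orthogonally invariant, so it is determined by the law of their Gram matrix. By Appendix A, it has density $c'(\det\mathsf G)^{-(h-1)/2}$ with respect to $\sigma^{\otimes k}$. Here $c'\le1$, because $\det\mathsf G\le1$.

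By Hölder's inequality, the left side of (15) is at most
$$\Big(\int(\det\mathsf G)^{-s}\,d\sigma^{\otimes k}\Big)^{2/3},\qquad s=\tfrac34(h-1)\le\tfrac38p .$$
Let $\xi\sim\mathrm{Beta}(a,j/2)$, with $a=(d-j)/2$ and $j<k$. Writing $\psi$ for the digamma function,
$$\log\mathbb E\xi^{-s}=\int_0^{j/2}\{\psi(a+y)-\psi(a-s+y)\}\,dy\le Cj,$$
since $a-s\ge p/10$ for large $p$. Summing over $j<k$ proves (15).

*Step 3: information.* Let $I_i=I(\zeta;S_i\mid R_i)$ be the conditional mutual information, so that $I_0=0$. The observation $D_i$ is independent of $S_{i-1}$ given $(\zeta,R_{i-1})$. Hence
$$I(\zeta;S_i\mid R_{i-1},D_i)\le I(\zeta;S_{i-1}\mid R_{i-1},D_i)\le I(\zeta,D_i;S_{i-1}\mid R_{i-1})=I_{i-1}.$$

For given $R_i$, let $f_s$ be the density of $z_i/\|z_i\|$ given $S_i=s$, relative to the uniform law on the unit sphere of $E_i$. By (a), $I_i=\mathbb E\log f_{S_i}(z_i/\|z_i\|)$. Apply (12) conditionally on $(R_{i-1},D_i,S_i)$, with $g=\frac13\log f_{S_i}$ and reference measure $\sigma_{N_i}$. By (b),
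$$\tfrac13I_i\le I_{i-1}+\mathbb E\max_s\log\int f_s^{1/3}\,d\sigma_{N_i}.$$

Bound the maximum of the $k$th powers of these integrals by their sum over the at most $2^M$ states. By (a), Jensen's inequality and (15), the last term is at most $(M\log2+Ck^2)/k$. Taking $k=\lceil\sqrt{M+1}\rceil$ and iterating gives $I_T\le C3^T\sqrt{M+1}=o(p)$.

By (a), every fixed $v$ with $\|v\|\le1$ satisfies
$$\mathbb E\big[e^{\lambda\langle v,z_T\rangle}\mid R_T\big]\le\exp\Big\{\frac{\lambda^2\|\zeta\|^2}{2(p-T)}\Big\}.$$
Applying (12) again and optimizing over $\lambda$ gives
$$|\mathbb E\langle u,z_T\rangle|\le\{2pI_T/(p-T)\}^{1/2}=o(\sqrt p).$$

*Step 4: comparison with the Kaczmarz error.* Let the columns of $U$ be an orthonormal basis of $E_{i-1}^\perp$. There are fewer than $T$ of them. The orthogonal complement of $N_i$ in $\ker G_i$ is the column space of $\Pi_iU$. Therefore
$$\|\Pi_iz_{i-1}-z_i\|^2=z_{i-1}^\top\Pi_iU\,(U^\top\Pi_iU)^{-1}\,U^\top\Pi_iz_{i-1}.$$
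The projection $\Pi_i$ is uniform and independent of $(U,z_{i-1})$, and $U^\top z_{i-1}=0$. It follows that $U^\top\Pi_iU\to\frac12I$ and $U^\top\Pi_iz_{i-1}/\sqrt p\to0$ in probability.

The displayed quantity is at most $\|\zeta\|^2$, so its expectation is $o(p)$. Telescoping gives $\mathbb E\|z_T-\Pi_T\cdots\Pi_1\zeta\|=o(\sqrt p)$. Together with Step 3, this proves the lemma. ∎

**Proof of Proposition 7.** Absolute convergence follows from Lemma 4, the Cauchy–Schwarz inequality and $\sum_{w\in\mathcal O}2^{-|w|}=2^T$. Conditioning on $B$ and applying Lemma 10 gives
$$p^{-1}\,\mathbb E\langle B\hat\beta,\Pi_T\cdots\Pi_1\zeta\rangle\to0. \tag{16}$$

Consider the polynomials
$$g_J=\tfrac12\sum_{j=0}^J(-1)^jP_j=\tfrac12(-1)^JQ_J^{(1/2)}.$$
By (3), $g_J(0)=1-2^{-J-1}$. Moreover, $Q^{(1/2)}_J$ is a rescaled Chebyshev polynomial of the second kind, bounded by $(J+1)2^{-J/2}$ on $[(1-2^{-1/2})^2,(1+2^{-1/2})^2]$. Hence every moment of $\|g_J(H_i)-\Pi_i\|$ tends to zero as $p\to\infty$ and then $J\to\infty$.

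Finally,
$$g_J(H_T)\cdots g_J(H_1)=2^{-T}\sum_w(-1)^{|w|}X_w,$$
where the sum runs over the words in $\mathcal O$ that use each letter at most $J$ times. Substitute this in (16), and let $p\to\infty$ and then $J\to\infty$. ∎

**Proof of Theorem 1.** Take any sequence of $M$-bit estimators. Projection onto $\Theta$ does not increase risk, so we may assume $\|\hat\theta\|\le1$.

Group the observations into consecutive sets of $\lfloor p/(2m)\rfloor$. A complete group has between $p/4$ and $h$ rows, so there are at most $T=\lceil4t\rceil$ groups. Add rows that the estimator ignores until there are exactly $T$ blocks of $h$ rows. The estimator carries $M$ bits from each block to the next.

Choose $\rho>q^{-2}$, so that $(\sqrt\rho+1)/(\sqrt\rho-1)<\sqrt\kappa$. We can then choose $\lambda$ and $L$ with
$$(\sqrt\rho+1)^2<\lambda<\kappa(\sqrt\rho-1)^2,\qquad\frac1{\rho-1}<L^2<\frac{\sqrt\kappa}{(1+\sqrt\rho)^2}.$$
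Use the prior
$$\Sigma=\frac{B^\top B}{\lambda p},\qquad\theta=\frac\beta L,$$
and realize the $i$th block of operators as $G_iB/\sqrt{\lambda p}$.

The variable $\|\beta\|^2$ is distributed as a ratio $\chi^2_p/\chi^2_{r-p+1}$ of independent variables, so it converges to $1/(\rho-1)$ in $L^2$. Together with the eigenvalue limits in Appendix A, this shows that $(\Sigma,\theta)\in\mathcal S_\kappa\times\Theta$ with probability tending to one. It also shows that the Bayes risk exceeds the worst-case risk by at most $o(1)$.

The noise and the random seed are independent of $(B,\zeta,G_1,\dots,G_T)$. Fix values for them that do not increase the Bayes risk. Then $\hat\beta=L\hat\theta$ is a deterministic $M$-bit estimator based on (2), with $\|\hat\beta\|\le L$. Pass to a subsequence on which the worst-case risk tends to its lower limit and all the $a(k,w)$ exist.

Let $k_0=\lfloor4T+4\log\kappa\rfloor$. Since $(2/3)^4\le\min\{1/4,e^{-3/2}\}$, inequality (4) gives $b_k^2\le1/\kappa$ for all $k\ge k_0$. By Lemma 4, the limiting worst-case risk is at least
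$$L^{-2}\sum_{k\ge k_0}\rho^{-k-1}(1-\kappa^{-1/2})^2\ \ge\ \frac{q^2\rho^{-k_0}}{L^2(\rho-1)}.$$
Let $L^2\downarrow1/(\rho-1)$ and then $\rho\downarrow q^{-2}$. The bound becomes $q^{2k_0+2}$, and $2k_0+2\le32t+8\log\kappa+10$. ∎

**Proof of Theorem 2.** Write $\|x\|_*^2=x^\top\Sigma^{-1}x$, and translate coordinates so that $\theta=0$. Gaussian fourth moments give
$$\mathbb E\hat g(z)=\Sigma z,\qquad\mathbb E\|\hat g(z)\|^2\le\mathbb E\|\hat g(z)\|_*^2\le2z^\top\Sigma z+\varepsilon^2. \tag{17}$$
Put $u=(1-\tau)v+\tau z$. Conditionally on the earlier batches, (5) and (17) imply
$$\mathbb E\|x^+\|^2\le\|z\|^2-\tfrac12z^\top\Sigma z+\tfrac14\varepsilon^2,$$
$$\kappa^{-1}\mathbb E\|v^+\|_*^2\le(1-\tau)\kappa^{-1}\|v\|_*^2+\tau\|z\|^2-2\tau\langle u,z\rangle+\tfrac12z^\top\Sigma z+\tfrac14\varepsilon^2 .$$
Since $\tau v=(1+\tau)z-x$,
$$-2\tau\langle u,z\rangle=-2\|z\|^2+2(1-\tau)\langle x,z\rangle\le(1-\tau)\|x\|^2-(1+\tau)\|z\|^2 .$$
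Thus the potential $\mathcal V=\|x\|^2+\kappa^{-1}\|v\|_*^2$ satisfies
$$\mathbb E\mathcal V^+\le(1-\tau)\mathcal V+\varepsilon^2/2.$$
Initially $\mathcal V\le2$, and for large $p$ there are at least $t-2$ batches. In exact arithmetic the risk is therefore at most
$$2e^{-\tau(t-2)}+\varepsilon^2\sqrt\kappa\le6e^{-t/(2\sqrt\kappa)}+\varepsilon^2\sqrt\kappa.$$

To obtain $O(p\log p)$ bits, round each stored coordinate to a multiple of $p^{-3}$ in $[-p,p]$ after every row. With probability tending to one, uniformly in $(\Sigma,\theta)$, every batch has sample covariance of norm at most $5$ and mean squared noise at most $2\varepsilon^2$.

On this event, all the exact vectors, including partial sums, have bounded norm. There are $O(p)$ rounding errors of norm $O(p^{-5/2})$, each amplified by a bounded factor. The output therefore changes by $o(1)$. Off this event, the loss after projection is at most $4$. ∎

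**Proof of Corollary 3.** Let $\hat\theta$ be accurate, and project it onto $\Theta$. If $\|\theta\|=s$, then
$$\mathbb E\langle\hat\theta,\theta\rangle\ge\tfrac23(s^2-s/4)-s/3.$$
The estimator $\hat\theta/6$ therefore has risk at most $\frac79s^2+\frac16s+\frac1{36}\le\frac{35}{36}$.

For $t=c\sqrt\kappa$, with $c$ small and $\kappa$ large, the bound in Theorem 1 exceeds $35/36$. If no $\gamma_\kappa$ existed, there would be dimensions $p_j\to\infty$ and accurate estimators using at most $p_j^2/j$ bits and $tp_j$ measurements. This contradicts Theorem 1.

The second assertion follows from Theorem 2 with $t=12\sqrt\kappa$ and Markov's inequality, since $6e^{-6}<1/48$. ∎

**Proof of Proposition 8.** First run (6) with $\hat\Sigma=\Sigma$, and put $e=x-\theta$. By (17),
$$\mathbb E[(e^+)^\top\Sigma e^+]\le\tfrac12e^\top\Sigma e+\tfrac14\varepsilon^2 .$$
At least $t-3$ batches are available for these steps, so the risk is at most $\kappa(2^{3-t}+\varepsilon^2)$.

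Estimate each eigenvalue by the mean square of the corresponding coordinate of $\Psi^\top a_j$ over the first batch. Chi-squared concentration and a union bound give $\|\hat\Sigma^{-1}-\Sigma^{-1}\|\to0$ in probability, uniformly over $\mathcal S_\kappa$. The number of steps is bounded, so using $\hat\Sigma$ changes the projected output by $o(1)$ in probability, and hence its risk by $o(1)$. Rounding is handled as in Theorem 2.

Least squares has risk $\varepsilon^2\,\mathrm{tr}(\Sigma^{-1})/(nm-p-1)$. Since $nm\ge(t-\frac12)p$, the second assertion follows. ∎
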